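# Blackwell optimality in denumerable semi-Markov decision chains and additive semi-Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum semi-Markov games with a denumerable state space, compact action sets and unbounded rewards, in which the rewards and the transition law are additive in the actions of the two players. This class contains games of perfect information and semi-Markov decision chains. In a weighted supremum norm we assume exponential moments, continuous one-step data, a linear bound on the expected number of transitions, and a bounded deviation matrix for each pair of stationary policies separately. Multiple closed classes are allowed if the stationary matrix is continuous in the policies. In the unichain case we show that this continuity is automatic. We prove that the Blackwell optimality equations have a unique solution. Its conserving policies are Blackwell optimal against all history-dependent strategies, with a threshold for the interest rate that may depend on the initial state and the opposing strategy. This extends the theorem of Dekker and Hordijk from one player to two, and it strengthens their theorem for one player. We apply the result to a queueing network with adversarial routing.

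## 1. Introduction

Blackwell [2] proved that a finite Markov decision chain has a stationary policy which is optimal for all small interest rates. Miller and Veinott [14] described such policies through Laurent series, and Denardo [7] did so for finite semi-Markov decision chains (SMDC). Dekker and Hordijk carried the theory over to denumerable state spaces, compact action sets and unbounded rewards, first in discrete time [3] and then for SMDC [4].

The main result of [4], theorem 3.7, says that a lexicographic optimality equation has a unique solution, and that every conserving policy is Blackwell optimal among the stationary deterministic policies. It assumes that the deviation matrices are both uniformly bounded and continuous in the policy. Recurrence conditions for these properties, again uniform over the policies, are given in [5,6]. For discrete time and a Borel state space, Hordijk and Yushkevich [11] obtained Blackwell optimality in the class of all policies.

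Less is known for two players. With finitely many states and actions, stationary policies that are optimal for all small interest rates exist in games of perfect information [13] and in additive games [16]. Sensitive optimality equations for general finite games were studied by Federgruen [8]. For denumerable games, Altman, Hordijk and Spieksma [1] obtained average optimal policies, and Nowak [15] obtained overtaking and 1-optimal policies in some ergodic classes.

The closest recent work concerns robust decision chains with finitely many states. These are games of perfect information in which one player has compact action sets. Grand-Clément, Petrik and Vieille [10] showed that no policy need be optimal on a whole interval of small rates, although such a policy exists when the action sets are definable. Wang and Atia [20] solved the multichain gain and bias equations under several conditions, one of which is continuity of the stationary matrix. Those two equations are the first of an infinite system. We know of no earlier solution of the whole system for two players with infinitely many policies and no definability hypothesis, even when the state space is finite.

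We solve this system for additive semi-Markov games, under assumptions 1–4 below (theorem 3.3). Blackwell optimality is meant in the sense of [3,4], where the threshold for the interest rate may depend on the state and on the competing policy. There is therefore no conflict with the counterexample of [10]. The theorem goes beyond [4] in three respects.

1. There are two opposing players. Their Blackwell optimal stationary pairs are exactly the conserving pairs.
2. Optimality holds against all randomized history-dependent strategies. Up to an error $o(1)$, the optimal policies also guarantee the discounted value against all strategies simultaneously.
3. If each deviation matrix is bounded, then either of the two conditions imposed on these matrices in [4] implies the other. In the unichain case both are automatic.

The existence proof in [4] maximizes one Laurent series lexicographically over the compact set of policies. This does not extend to a minimax problem, because a lexicographic maximum need not have a lexicographic minimum. For example, with $b\in[0,1]$, the larger of the series $bs$ and $-b+s$ is $bs$ for $b>0$ and $s$ for $b=0$. We construct the coefficients one at a time instead, each as a vanishing discount limit in a smaller game. Restricting the actions level by level is a classical device. The new step is lemma 3.1, which shows that each limit makes the discounted values of the next game bounded.

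Section 2 contains the model, the uniform bound on the deviation matrices and the Laurent series expansion. Section 3 solves the optimality equations and shows by examples that neither additivity nor assumption 4 can be omitted. Section 4 treats Klimov's network [12], the example of [4], when an opponent controls the routing.

## 2. The model and the Laurent series expansion

The state space $E=\{1,2,\dots\}$ is denumerable or finite. At epochs $0=T_0\le T_1\le\dots$ both players observe the state $S_n$. In state $i$ player 1 selects $a\in A(i)$ and, simultaneously, player 2 selects $b\in B(i)$. Then $Q^{ab}_{ij}(t)$ is the probability that the next state is $j$ and is reached within time $t$. The function $R^{ab}_i(t)$, of bounded variation, is the expected amount that player 2 pays to player 1 until time $t$ or the next transition, whichever comes first. The Laplace–Stieltjes transforms over $[0,\infty)$ are denoted by $q^{ab}_{ij}(s)$ and $r^{ab}_i(s)$.

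Let $F=\prod_iA(i)$, $G=\prod_iB(i)$ and $H=F\times G$, with the product topology. The elements of $F$ and $G$ are the stationary policies. For $h=(f,g)$ we use the actions $h(i)=(f(i),g(i))$ in row $i$ to form $Q^h(t)$, $q^h(s)$ and $r^h(s)$. Put

$$Q^{(k)}(h)=\int\frac{t^k}{k!}\,dQ^h(t),\qquad P(h)=Q^{(0)}(h),\qquad m^h(s)=\sum_{n\ge0}q^h(s)^n .$$

The vector of ones is $\mathbf 1$.

A function $\varphi$ on $A(i)\times B(i)$ is *additive* if $\varphi(a,b)=\alpha(a)+\beta(b)$. Equivalently, $\varphi(a,b)+\varphi(a',b')=\varphi(a,b')+\varphi(a',b)$. Additivity is thus preserved by linear combinations and pointwise limits.

**ASSUMPTION 1**

(a) The sets $A(i)$ and $B(i)$ are nonempty compact metric spaces, and $P(h)\mathbf 1=\mathbf 1$ for all $h$.

(b) For all $i,j,t$, the functions $Q^{ab}_{ij}(t)$ and $R^{ab}_i(t)$ are additive in $(a,b)$.

Part (b) holds in a game of perfect information, where in each state one of the two action sets is a singleton. An SMDC is the case in which every $B(i)$ is a singleton.

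Fix a vector $\mu\ge\mathbf 1$ and put

$$\|x\|=\sup_i\frac{|x_i|}{\mu_i},\qquad \|A\|=\sup_i\frac1{\mu_i}\sum_j|A_{ij}|\mu_j .$$

The vectors of finite norm form a Banach space $V^\mu$, and the matrices of finite norm a Banach algebra $M^\mu$. We write $x_n\rightharpoonup x$ if $\sup_n\|x_n\|<\infty$ and $x_n\to x$ pointwise. Every bounded sequence has a subsequence that converges in this sense.

A matrix function $A(h)$ is *$\mu$-continuous* if $A(h_n)x_n\to A(h)x$ pointwise whenever $h_n\to h$ and $x_n\rightharpoonup x$. This is the notion of [4], in the form of lemma 3.1(c) there. For bounded matrix functions it is preserved by sums, products and uniform norm limits.

**ASSUMPTION 2**

There is a constant $c>1$ such that the following hold for all $h\in H$, $k\ge0$ and $0<s<1/c$.

(a) $\|m^h(s)\|\le c/s$.

(b) $\|Q^{(k)}(h)\|\le c^{k+1}$, and $Q^{(k)}$ is $\mu$-continuous.

(c) $r^h(s)=\sum_{k\ge0}(-s)^kR^{(k)}(h)$, where $\|R^{(k)}(h)\|\le c^{k+1}$ and $R^{(k)}$ is pointwise continuous.

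Part (a) follows from the linear bound on the expected number of transitions in assumption 2(b) of [4]. Parts (b) and (c) are assumptions 3, 5(b) and 5(c) of [4], together with the expansion (2.15) used there. By (b) and Fubini's theorem, $q^h(s)=\sum_k(-s)^kQ^{(k)}(h)$. In particular the transition law is weakly continuous, hence measurable, in the actions. Assumptions 1 and 2 are in force from now on.

**LEMMA 2.1**

Let $0<s<1/c$. Then $m^h(s)$ is $\mu$-continuous and is the inverse of $I-q^h(s)$ in $M^\mu$. There is a vector $u$ with $\mu\le u\le(c/s)\mu$ such that $q^h(s)u\le(1-s/c)u$ for all $h$.

*Proof*

The vector $u^h=m^h(s)\mu$ satisfies $\mu\le u^h\le(c/s)\mu$ and $q^h(s)u^h=u^h-\mu\le(1-s/c)u^h$. Hence

$$\|q^h(s)^n\|\le(c/s)(1-s/c)^n. \tag{2.1}$$

The series for $m^h(s)$ therefore converges in norm, uniformly in $h$. This gives the first assertion.

Following [4], let $h^*$ maximize the continuous function $\sum_i2^{-i}u^h_i/\mu_i$, and put $u=u^{h^*}$. Suppose that $\mu_i+(q^h(s)u)_i>u_i$ for some $h$ and $i$. Let $h'$ equal $h$ at $i$ and $h^*$ elsewhere. Then

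$$u^{h'}-u=m^{h'}(s)\,[\mu+q^{h'}(s)u-u]$$

is nonnegative, and it is positive at $i$. This contradicts the choice of $h^*$. So $q^h(s)u\le u-\mu\le(1-s/c)u$ for all $h$. □

A *subgame* is a set $H'=F'\times G'$, where $F'=\prod A'(i)$ and $G'=\prod B'(i)$ with nonempty compact $A'(i)\subset A(i)$ and $B'(i)\subset B(i)$. A *reward* on $H'$ is a bounded map $\rho:H'\to V^\mu$ whose $i$th component is a continuous additive function of $h(i)$ alone. Examples are $r^h(s)$, $R^{(k)}(h)$ and, for $x\in V^\mu$, the maps $q^h(s)x$ and $Q^{(k)}(h)x$.

Write $\rho_i=\alpha_i(a)+\beta_i(b)$ and define

$$(\operatorname{val}_{H'}\rho)_i=\max_{A'(i)}\alpha_i+\min_{B'(i)}\beta_i .$$

The maximizers and minimizers form a subgame $F''\times G''$, the *saddle set* of $\rho$ in $H'$. It consists of the pairs $(f,g)\in H'$ for which

$$\rho(f',g)\le\operatorname{val}_{H'}\rho\le\rho(f,g')\quad\text{for all }(f',g')\in H'. \tag{2.2}$$

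A *strategy* selects the action at epoch $n$ at random, as a Borel function of all states, transition times and actions observed so far. The players randomize independently. For strategies $\pi$ and $\sigma$ of players 1 and 2, with actions $a_n$ and $b_n$, let

$$v_i^{\pi\sigma}(s;\rho)=\mathbb E_i^{\pi\sigma}\sum_{n\ge0}e^{-sT_n}\rho_{S_n}(a_n,b_n).$$

The total discounted reward is $v^{\pi\sigma}(s)=v^{\pi\sigma}(s;r(s))$. For a stationary pair, $v^h(s;\rho)=m^h(s)\rho(h)$.

Lemma 2.1 gives $\mathbb E_i\,e^{-sT_n}u_{S_n}\le(1-s/c)^nu_i$ under all strategies. So the series converges absolutely, and telescoping yields

$$v^{\pi\sigma}(s;\rho)-y=v^{\pi\sigma}\big(s;\rho+q(s)y-y\big),\qquad y\in V^\mu. \tag{2.3}$$

The next lemma is Shapley's argument [18].

**LEMMA 2.2**

Let $\rho$ be a reward on $H'$ and $0<s<1/c$. The equation $w=\operatorname{val}_{H'}[\rho+q(s)w]$ has a unique solution $w\in V^\mu$. If $(f,g)$ is in the saddle set of $\rho+q(s)w$, then

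$$v^{\pi g}(s;\rho)\le w=v^{fg}(s;\rho)\le v^{f\sigma}(s;\rho)$$

for all strategies $\pi,\sigma$ that use only actions of $H'$.

*Proof*

By lemma 2.1 the right-hand side of the equation is a contraction in the equivalent norm $\sup_i|x_i|/u_i$. The inequalities follow from (2.2) and (2.3). □

We call $w$ the *value* and $(f,g)$ an *optimal pair* at rate $s$.

We now turn to the embedded chain. Let $\Pi(h)$ be the Cesàro limit of the powers of $P(h)$. Omitting $h$, we have $\Pi P=P\Pi=\Pi^2=\Pi$.

**ASSUMPTION 3**

For each $h\in H$ there is a matrix $D(h)\in M^\mu$ with

$$\Pi D=D\Pi=0,\qquad (I-P)D=D(I-P)=I-\Pi. \tag{2.4}$$

No bound uniform in $h$ is assumed here. By (2.4), $\Pi\in M^\mu$ and $\Pi\mathbf 1=\mathbf 1$. So the chain enters a positive recurrent class, called simply a *class*, with probability one. Each vector $\Pi x$ is constant on every class, and the columns of $\Pi$ at transient states vanish.

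Two further consequences of (2.4) will be used. If $x\in V^\mu$ and $Px=x$, then $x=\Pi x$. For every $x\in V^\mu$, the vector $Dx$ is the only $y\in V^\mu$ with $(I-P)y=x-\Pi x$ and $\Pi y=0$.

**ASSUMPTION 4**

At least one of the following holds.

(a) $\Pi$ is $\mu$-continuous on $H$.

(b) $\sup_h\|D(h)\|<\infty$.

(c) Every $P(h)$ has exactly one class.

In [4] both (b) and the $\mu$-continuity of $D$ are assumed. The latter implies (a), since $\Pi=I-D(I-P)$. The next theorem shows that these conditions describe the same models, so that only one of them has to be checked. For finite chains the link between (a) and (b) goes back to Schweitzer [17]. Fisher [9] obtained uniformity from a hypothesis on individual policies for ordinary ergodicity with finite action sets.

**THEOREM 2.3**

Under assumptions 1–3, conditions 4(a) and 4(b) are equivalent, and they imply that $D$ is $\mu$-continuous. Condition 4(c) implies both.

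*Proof*

For a sequence $h_n\to h$ we write $P_n,\Pi_n,D_n$ for the matrices at $h_n$.

*Step 1.* Let $\Omega_N=\{h:\|D(h)\|\le N\}$. On this set $\|\Pi(h)\|\le N'=1+(1+c)N$.

Let $h_n\in\Omega_N$, $h_n\to h$ and $x_n\rightharpoonup x$. Consider any subsequence along which $\Pi_nx_n\rightharpoonup z$ and $D_nx_n\rightharpoonup y$. Since $P$ is $\mu$-continuous,

$$P(h)z=z,\qquad (I-P(h))y=x-z .$$

The first equation gives $z=\Pi(h)z$. The second, multiplied by $\Pi(h)$, then gives $z=\Pi(h)x$. Thus $\Pi_nx_n\rightharpoonup\Pi(h)x$ whenever $x_n\rightharpoonup x$.

Applying this to $D_nx_n$ along the subsequence gives $\Pi(h)y=0$, so $y=D(h)x$. Taking $x_n=x$ shows that $h\in\Omega_N$. Hence $\Omega_N$ is closed, and $\Pi$ and $D$ are $\mu$-continuous on it. In particular (b) implies (a) and the $\mu$-continuity of $D$.

*Step 2.* The compact metric space $H$ is the union of the closed sets $\Omega_N$. By Baire's theorem some $\Omega_N$ contains a nonempty open set. So there are $h^0\in H$ and a finite nonempty $J\subset E$ such that every pair agreeing with $h^0$ on $J$ lies in $\Omega_N$. For $h\in H$, let $\tilde h\in\Omega_N$ equal $h^0$ on $J$ and $h$ elsewhere. Matrices at $\tilde h_n$ carry a tilde.

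Suppose that

$$h_n\to h,\qquad x_n\rightharpoonup0,\qquad\|(I-P_n)x_n\|\to0. \tag{2.5}$$

The vector $(P_n-\tilde P_n)x_n$ vanishes outside $J$ and tends to zero on $J$. Hence $\|(I-\tilde P_n)x_n\|\to0$. Multiplying by $\tilde D_n$, we find that $y_n=\tilde\Pi_nx_n$ satisfies

$$\|x_n-y_n\|\to0,\qquad y_n\rightharpoonup0. \tag{2.6}$$

Let $E_n$ be the union of the classes of $P_n$ that avoid $J$. These are also the classes of $\tilde P_n$ that avoid $J$, and the rows of $\Pi_n$ and $\tilde\Pi_n$ agree on $E_n$. On any other class of $\tilde P_n$, the vector $y_n$ is constant and equal to one of its values on $J$. Since $y_n=\tilde\Pi_ny_n$, it follows that

$$\|y_n\|\le N'\,\|1_{E_n}\Pi_nx_n\|+\max_{j\in J}|y_n(j)| ,$$

where $1_{E_n}$ sets the components outside $E_n$ to zero. Therefore

$$\text{(2.5) and }\|1_{E_n}\Pi_nx_n\|\to0\quad\text{imply}\quad\|x_n\|\to0. \tag{2.7}$$

*Step 3: (a) implies (b).* Suppose first that $\alpha_n=\|\Pi_n\|=\|\Pi_n\mu\|\to\infty$ along some sequence $h_n\to h$. Put $x_n=\Pi_n\mu/\alpha_n$. Then $\|x_n\|=1$ and $P_nx_n=x_n$, and (a) gives $x_n\rightharpoonup0$. On $E_n$ we have $\Pi_nx_n=\tilde\Pi_n\mu/\alpha_n\le N'\mu/\alpha_n$. This contradicts (2.7). So $\Pi$ is bounded on $H$.

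Suppose next that $h_n\to h$, $\|z_n\|\le1$ and $\alpha_n=\|D_nz_n\|\to\infty$. Put $x_n=D_nz_n/\alpha_n$. Then $\|x_n\|=1$, $\Pi_nx_n=0$ and $\|(I-P_n)x_n\|\to0$. Passing to a subsequence, let $x_n\rightharpoonup x$. We have $P(h)x=x$ and, by (a), $\Pi(h)x=0$. So $x=0$, and again (2.7) is contradicted.

*Step 4: (c) implies (b).* Now every vector $\Pi(h)x$ is constant. We claim that there is a constant $L$ such that

$$\|x\|\le L\|(I-P(h))x\|\quad\text{for all }h\in H\text{ and all }x\in V^\mu\text{ with }x(1)=0. \tag{2.8}$$

Otherwise there are $h_n\to h$ and $x_n\rightharpoonup x$ with $\|x_n\|=1$, $x_n(1)=0$ and $\|(I-P_n)x_n\|\to0$. The limit $x=\Pi(h)x$ is constant, hence zero. In (2.6) the vectors $y_n$ are constant, so $\|y_n\|\to0$ and $\|x_n\|\to0$. This contradiction proves (2.8).

Suppose that $\Pi_n\mu=\alpha_n\mathbf 1$ with $\alpha_n\to\infty$ and $h_n\to h$. The vectors $x_n=[D_n\mu-(D_n\mu)_1\mathbf 1]/\alpha_n$ satisfy

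$$(I-P_n)x_n=\mu/\alpha_n-\mathbf 1 ,$$

and are bounded by (2.8). A limit point $x$ solves $(I-P(h))x=-\mathbf 1$. Multiplication by $\Pi(h)$ shows that this is impossible. So $\Pi$ is bounded on $H$.

Finally, for $z\in V^\mu$ let $x=Dz-(Dz)_1\mathbf 1$. Then $Dz=(I-\Pi)x$ and $(I-P)x=(I-\Pi)z$. By (2.8), $\|D\|\le L\|I-\Pi\|^2$. □

The following expansion is a matrix form of theorem 2.4 of [4]. We give a short direct proof.

**THEOREM 2.4**

Under assumptions 1–4 there is $d>0$, with $2d<1/c$, such that $s\,m^h(s)$ agrees on $(0,2d]$ with an $M^\mu$-valued function that is holomorphic and bounded on $|s|\le2d$, uniformly in $h$. Its value $\Gamma(h)$ at $s=0$ is bounded and $\mu$-continuous.

*Proof*

Fix $h$ and omit it. For a class $C$ with stationary distribution $\nu$, let $\tau_C=\nu Q^{(1)}\mathbf 1$. This is finite because $\nu\mu<\infty$. By Jensen's inequality and (2.1),

$$e^{-sn\tau_C}\le\mathbb E_\nu\,e^{-sT_n}\le(c/s)(1-s/c)^n\,\nu\mu .$$

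Taking $n$th roots and letting $n\to\infty$ gives $\tau_C\ge1/c$.

Define $\Gamma_{ij}=\Pi_{ij}/\tau_C$ for $j$ in a class $C$, and $\Gamma_{ij}=0$ for transient $j$. By theorem 2.3 the matrices $D$, $\Pi$ and $\Gamma$ are bounded uniformly in $h$. We have

$$\Gamma P=\Gamma,\qquad\Pi\Gamma=\Gamma,\qquad\Gamma Q^{(1)}\Pi=\Pi .$$

The last identity holds because $\Pi x$ is constant on each class and classes are closed under $Q^{(1)}$. Hence $\Gamma Q^{(1)}\Gamma=\Gamma$. The matrix $X=\Gamma Q^{(1)}-\Pi$ therefore satisfies $X^2=0$ and $X\Gamma=0$.

Write $I-q(s)=I-P+sK(s)$, with $K(s)=\sum_{k\ge0}(-s)^kQ^{(k+1)}$. Then

$$W(s):=(D+\Gamma/s)(I-q(s))=I-\Pi+(sD+\Gamma)K(s).$$

The right-hand side is holomorphic for $|s|<1/c$, and $W(0)=I+X$ has the inverse $I-X$. Moreover $\|W(s)-W(0)\|=O(|s|)$ uniformly in $h$. So $W(s)^{-1}$ is holomorphic and bounded on a disc $|s|\le2d$, uniformly in $h$. For positive $s$ in this disc,

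$$s\,m(s)=W(s)^{-1}(sD+\Gamma).$$

The value at zero is $(I-X)\Gamma=\Gamma$. As a uniform limit of the $\mu$-continuous functions $s\,m^h(s)$, it is $\mu$-continuous. □

In particular,

$$\sup_{h\in H,\ 0<s\le d}\|m^h(s)-\Gamma(h)/s\|<\infty, \tag{2.9}$$

and consequently

$$s_n\downarrow0,\ \ h_n\to h,\ \ x_n\rightharpoonup x\quad\Longrightarrow\quad s_nm^{h_n}(s_n)x_n\rightharpoonup\Gamma(h)x. \tag{2.10}$$

Cauchy's estimates give, for a constant $c_1$,

$$v^h(s)=\sum_{k\ge-1}V^{(k)}(h)s^k,\qquad\|V^{(k)}(h)\|\le c_1(2d)^{-k},\qquad 0<s\le d. \tag{2.11}$$

Each $V^{(k)}$ is pointwise continuous. Indeed, by induction on $k$, it is the uniform limit as $s\downarrow0$ of the continuous functions $s^{-k}[v^h(s)-\sum_{l<k}V^{(l)}(h)s^l]$.

## 3. Optimality equations and optimal policies

Assumptions 1–4 hold in this section, except in the closing examples.

**DEFINITION 3.1**

A pair $(f,g)\in H$ is *Blackwell optimal* if for every state $i$ and all strategies $\pi,\sigma$ there is $s_0>0$ such that

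$$v_i^{\pi g}(s)\le v_i^{fg}(s)\le v_i^{f\sigma}(s),\qquad0<s<s_0 .$$

It is *Blackwell optimal in $H$* if this is required only for $\pi\in F$ and $\sigma\in G$.

For one player, the second notion is that of [4].

Let $LS$ be the space of formal series $y=\sum_{k\ge-1}y^{(k)}s^k$ with coefficients in $V^\mu$. No convergence is required. We write $y\preceq z$ if, in every component, $z-y$ is zero or has a positive first nonzero coefficient. For convergent series this means that, for each $i$, $y_i(s)\le z_i(s)$ for all small $s$.

For $y\in LS$ put $\psi(y;h)=r^h+q^hy-y$. With $R^{(-1)}=0$, its coefficients are

$$\psi^{(k)}(y;h)=(-1)^kR^{(k)}(h)+\sum_{l=0}^{k+1}(-1)^lQ^{(l)}(h)y^{(k-l)}-y^{(k)} .$$

Each of them is a reward on $H$. Let $H_{-1}(y)=H$, and let $H_{k+1}(y)$ be the saddle set of $\psi^{(k)}(y;\cdot)$ in $H_k(y)$. By compactness, $H_\infty(y)=\bigcap_kH_k(y)$ is a subgame.

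By additivity, the $i$th component of $\psi$ is a sum of two series $\alpha_i(a)+\beta_i(b)$. A pair $(f,g)$ lies in $H_\infty(y)$ exactly when each $f(i)$ maximizes $\alpha_i$ and each $g(i)$ minimizes $\beta_i$ lexicographically. For such a pair,

$$\psi(y;f',g)\preceq\psi(y;f,g)\preceq\psi(y;f,g')\quad\text{for all }(f',g')\in H. \tag{3.1}$$

The extrema in the following definition are therefore attained, and their order is irrelevant.

**DEFINITION 3.2**

The *Blackwell optimality equations* are

$$\operatorname*{lex.max}_{a\in A(i)}\ \operatorname*{lex.min}_{b\in B(i)}\ [r^{ab}+q^{ab}y]_i=y_i,\qquad i\in E,\quad y\in LS. \tag{3.2}$$

Equivalently, $\psi(y;\cdot)=0$ on $H_\infty(y)$. If $y$ is a solution, the pairs in $H_\infty(y)$ are called *conserving*.

A *reward series* on a subgame $H'$ is a series $\rho^h(s)=\sum_{k\ge0}\rho^{(k)}(h)s^k$ whose coefficients are rewards on $H'$, with $\sup_{k,h}c^{-k}\|\rho^{(k)}(h)\|<\infty$. Let $w(s)$ be the value of $H'$ with reward $\rho(s)$ at rate $s$. We call $(H',\rho)$ *centred* if $\sup_{0<s\le d}\|w(s)\|<\infty$.

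**LEMMA 3.1**

Let $(H',\rho)$ be centred. Then there is $x\in V^\mu$ with the following properties.

(a) The reward $\delta(h)=\rho^{(0)}(h)+P(h)x-x$ satisfies $\operatorname{val}_{H'}\delta=0$.

(b) Let $H''=F''\times G''$ be the saddle set of $\delta$ in $H'$, and define the reward series $\hat\rho$ on $H'$ by

$$\rho^h(s)+q^h(s)x-x=\delta(h)+s\hat\rho^h(s). \tag{3.3}$$

Then $(H'',\hat\rho)$ is centred.

*Proof*

Choose $s_n\downarrow0$ and optimal pairs $(f_n,g_n)$ at rate $s_n$ such that $w(s_n)\rightharpoonup x$ and $(f_n,g_n)\to(f_0,g_0)$. For every $(f,g)\in H'$,

$$\rho^{fg_n}(s_n)+q^{fg_n}(s_n)w(s_n)\le w(s_n)\le\rho^{f_ng}(s_n)+q^{f_ng}(s_n)w(s_n).$$

In the limit, $\delta(f,g_0)\le0\le\delta(f_0,g)$. This proves (a) and shows that $(f_0,g_0)\in H''$.

The coefficients of $\hat\rho$ are $\rho^{(k+1)}+(-1)^{k+1}Q^{(k+1)}x$, so $\hat\rho$ is a reward series. Put $\gamma(h)=\Gamma(h)\hat\rho^{(0)}(h)$. Multiplying (3.3) by $m^h(s)$ gives

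$$m^h(s)\rho^h(s)=x+m^h(s)\delta(h)+s\,m^h(s)\hat\rho^h(s).$$

Take $f\in F''$. The policy $g_n$ need not belong to $G''$, but (2.2) still gives $\delta(f,g_n)\ge0$. Since $g_n$ is optimal at rate $s_n$ and $m$ is nonnegative,

$$w(s_n)\ge m^{fg_n}(s_n)\rho^{fg_n}(s_n)\ge x+s_nm^{fg_n}(s_n)\hat\rho^{fg_n}(s_n).$$

The left-hand side tends to $x$. By (2.10) the right-hand side tends to $x+\gamma(f,g_0)$. Together with the symmetric argument, this gives

$$\gamma(f,g_0)\le0\le\gamma(f_0,g)\quad\text{for all }(f,g)\in H''. \tag{3.4}$$

By (2.9) there is a constant $c_2$ with $\|m^h(s)\hat\rho^h(s)-\gamma(h)/s\|\le c_2$ for all $h\in H'$ and $0<s\le d$. Let $\hat w(s)$ be the value of $(H'',\hat\rho)$ at rate $s$, and let $(\hat f,\hat g)$ be an optimal pair for it. As $(f_0,g_0)\in H''$, lemma 2.2 and (3.4) give

$$-c_2\mu\le m^{f_0\hat g}(s)\hat\rho^{f_0\hat g}(s)\le\hat w(s)\le m^{\hat fg_0}(s)\hat\rho^{\hat fg_0}(s)\le c_2\mu .$$

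So $(H'',\hat\rho)$ is centred. □

The next lemma passes from the local inequalities (3.1) to arbitrary strategies. It adapts to the multichain semi-Markov setting the approach that Hordijk and Yushkevich [11] used in discrete time.

**LEMMA 3.2**

Let $y\in LS$ solve (3.2), and let $h=(f,g)$ be conserving. Then $y$ is the Laurent series of $v^h(s)$, and $(f,g)$ is Blackwell optimal.

*Proof*

We have $(I-q^h)y=r^h$ as formal series. The Laurent series of $m^h$ is a formal inverse of $I-q^h$. Hence $y=m^hr^h$, which is the series (2.11).

Fix a state $i$ and a strategy $\pi$. Let $\psi_j(a)$ be the $j$th component of $\psi(y;\cdot)$ at the actions $(a,g(j))$, and let $\psi_j(a;s)$ be its sum at $s$. By (3.1), $\psi_j(a)\preceq0$. By (2.11) and assumption 2, $|\psi_j^{(l)}(a)|\le c_3(2d)^{-l}\mu_j$ for a constant $c_3$. Identity (2.3) gives

$$v_i^{\pi g}(s)-y_i(s)=\mathbb E_i^{\pi g}\sum_{n\ge0}e^{-sT_n}\psi_{S_n}(a_n;s),\qquad0<s\le d. \tag{3.5}$$

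If all the series $\psi_{S_n}(a_n)$ vanish almost surely, then (3.5) is zero.

Otherwise let $k$ be the least index for which $\psi^{(k)}_{S_n}(a_n)\ne0$ with positive probability for some $n$, say $n=n_0$. Put

$$Z_j=\{a\in A(j):\psi_j^{(l)}(a)=0\text{ for all }l<k\}.$$

This set is compact and contains $f(j)$. Almost surely $a_n\in Z_{S_n}$ for all $n$. On $Z_j$ we have $\psi_j^{(k)}\le0$, and $\psi_j^{(k+1)}\le0$ wherever $\psi_j^{(k)}=0$.

For $a\in Z_j$ and a suitable constant $c_4$, which does not depend on $j$,

$$s^{-k}\psi_j(a;s)\le\tfrac12\psi_j^{(k)}(a)+s\,\eta_j(s),$$

where

$$\eta_j(s)=\max_{a\in Z_j}\Big[\frac{\psi_j^{(k)}(a)}{2s}+\psi_j^{(k+1)}(a)\Big]^++c_4s\mu_j .$$

The positive part is continuous in $a$, is bounded by a constant times $\mu_j$, and decreases to zero as $s\downarrow0$. By Dini's theorem, $\eta(s)\rightharpoonup0$.

Apply lemma 2.2 to the subgame $F\times\{g\}$ with reward $\eta(s)$. It gives $f_s\in F$ with $v^{\pi g}(s;\eta(s))\le m^{f_sg}(s)\eta(s)$. Dropping the nonpositive terms $\frac12\psi^{(k)}$ with $n\ne n_0$, we obtain from (3.5)

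$$s^{-k}\big[v_i^{\pi g}(s)-y_i(s)\big]\le\tfrac12\,\mathbb E_i^{\pi g}\big[e^{-sT_{n_0}}\psi^{(k)}_{S_{n_0}}(a_{n_0})\big]+\big[s\,m^{f_sg}(s)\eta(s)\big]_i .$$

As $s\downarrow0$, the first term has a strictly negative limit, by monotone convergence. The second tends to zero, by (2.10) and the compactness of $F$. Hence $v_i^{\pi g}(s)<y_i(s)$ for small $s$.

The argument for player 2 is symmetric. □

We can now prove the main theorem.

**THEOREM 3.3**

Under assumptions 1–4 the following hold.

(a) The Blackwell optimality equations (3.2) have a unique solution $v\in LS$. It converges for $0<s\le d$.

(b) The conserving pairs form a nonempty compact product $F^*\times G^*$. Every conserving pair $h$ satisfies $v^h=v$ and is Blackwell optimal against all randomized history-dependent strategies.

(c) Every pair that is Blackwell optimal in $H$ is conserving.

(d) For every conserving pair $(f,g)$ and every state $i$, both $\sup_\pi v_i^{\pi g}(s)$ and $\inf_\sigma v_i^{f\sigma}(s)$ equal

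$$v_i^{(-1)}s^{-1}+v_i^{(0)}+o(1),\qquad s\downarrow0 .$$

The discounted value of the game lies between them, and so has the same expansion.

*Proof*

*Existence.* Put $H_{-1}=H$ and $\rho_{-1}^h(s)=s\,r^h(s)$. By assumption 2 and lemma 2.2, $(H_{-1},\rho_{-1})$ is centred. Given a centred $(H_n,\rho_n)$, apply lemma 3.1. Denote the resulting $x,\delta,H'',\hat\rho$ by $v^{(n)},\delta_n,H_{n+1},\rho_{n+1}$. Define

$$v=\sum_{k\ge-1}v^{(k)}s^k\in LS,\qquad y_n=\sum_{k=-1}^{n-1}v^{(k)}s^k,\qquad y_{-1}=0 .$$

We claim that $\psi(y_n;h)=s^n\rho_n^h$ for $h\in H_n$. This is clear for $n=-1$. If it holds for $n$, then (3.3) gives, for $h\in H_n$,

$$\psi(y_{n+1};h)=s^n\big[\rho^h_n+q^hv^{(n)}-v^{(n)}\big]=s^n\delta_n(h)+s^{n+1}\rho_{n+1}^h. \tag{3.6}$$

Since $\delta_n=0$ on $H_{n+1}$, the claim holds for $n+1$.

The series $v-y_{n+1}$ contains only powers $s^k$ with $k>n$. So (3.6) shows that $\psi^{(n)}(v;h)=\delta_n(h)$ on $H_n$. By induction, $H_n=H_n(v)$ for all $n$. On $H_\infty(v)$ every $\delta_n$ vanishes. Hence $v$ solves (3.2). Lemma 3.2 now gives the convergence of $v$, and part (b) with $F^*\times G^*=H_\infty(v)$.

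*Part (c) and uniqueness.* Let $(f,g)$ be Blackwell optimal in $H$, and let $(f^*,g^*)\in F^*\times G^*$. Using the optimality of both pairs,

$$v^{fg}\preceq v^{fg^*}\preceq v\preceq v^{f^*g}\preceq v^{fg}. \tag{3.7}$$

All these series are therefore equal. From $v^{fg^*}=v$ we get $\psi(v;f,g^*)=0$. So in each state $f(i)$ attains the lexicographic maximum against $g^*(i)$. By additivity, $f\in F^*$. Likewise $g\in G^*$. This proves (c).

If $y$ is any solution of (3.2), take $(f,g)\in H_\infty(y)$. By lemma 3.2 this pair is Blackwell optimal and $y=v^{fg}$. Then (3.7) gives $y=v$.

*Part (d).* By lemma 2.2, applied to $F\times\{g\}$, there is $f_s\in F$ with $\sup_\pi v^{\pi g}(s)=v^{f_sg}(s)$. Put

$$\Delta(s)=v_i^{f_sg}(s)-v_i^{(-1)}/s-v_i^{(0)} .$$

Since $v^{f_sg}(s)\ge v(s)$, we have $\liminf_{s\downarrow0}\Delta(s)\ge0$. By (2.11),

$$\Delta(s)=\frac{V_i^{(-1)}(f_s,g)-v_i^{(-1)}}{s}+V_i^{(0)}(f_s,g)-v_i^{(0)}+O(s).$$

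The numerator is nonpositive by (b). It is $O(s)$, because $\Delta$ is bounded below and $V^{(0)}$ is bounded.

Choose $s_n\downarrow0$ along which $\Delta$ tends to its upper limit and $f_{s_n}$ converges, say to $f'$. By continuity, $V_i^{(-1)}(f',g)=v_i^{(-1)}$. Part (b) then gives $V_i^{(0)}(f',g)\le v_i^{(0)}$. Hence

$$\limsup_{s\downarrow0}\Delta(s)\le V_i^{(0)}(f',g)-v_i^{(0)}\le0 .$$

The infimum over $\sigma$ is treated symmetrically. □

Taking each $B(i)$ to be a singleton gives the following strengthening of theorem 3.7 of [4].

**COROLLARY 3.4**

Consider an SMDC that satisfies assumptions 1(a), 2 and 3. Suppose that $\Pi$ is $\mu$-continuous, or that $D$ is uniformly bounded, or that every stationary policy is unichain. Then the Blackwell optimality equation has a unique solution, even among formal series. Conserving policies exist. They are exactly the stationary policies that are Blackwell optimal in the class of all randomized history-dependent policies.

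Two elementary examples mark the limits of the theorem. In both, $E=\{1,2\}$, all transitions take one unit of time, and state 2 is absorbing and yields nothing.

**EXAMPLE 3.1** (additivity cannot be omitted)

Let $A(1)=B(1)=[-1,1]$, and let state 1 lead to state 2. The payment is $ab+b-a$ at time 0 and $a-b$ at time 1. With $\varepsilon=1-e^{-s}$,

$$v_1^{ab}(s)=ab+\varepsilon(b-a).$$

All assumptions except 1(b) hold. Every discounted game even has a pure saddle point, namely $(-\varepsilon,\varepsilon)$.

For small $s$, the only best reply to $b$ is $a=1$ if $b>0$, and $a=-1$ if $b\le0$. The only best reply to $a$ is $b=-1$ if $a\ge0$, and $b=1$ if $a<0$. So no pair is Blackwell optimal. Randomization does not help, since the payoff is affine in each action.

**EXAMPLE 3.2** (assumption 4 cannot be omitted)

This one-player example is of a standard type. The action $a\in[0,1]$ yields $\sqrt a$ at once and leads from state 1 to state 2 with probability $a$. Otherwise the state remains 1. Assumptions 1–3 hold. As $s\downarrow0$, $v_1^a(s)\to a^{-1/2}$ for $a>0$, whereas $v_1^0(s)=0$. So no stationary policy is Blackwell optimal.

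## 4. A single server network with adversarial routing

There are $K$ queues with independent Poisson arrivals at rates $\lambda_k$, and $\lambda=\sum_k\lambda_k>0$. A service time $Y_k$ at queue $k$ has mean $\beta_k>0$ and a finite exponential moment. Player 1 assigns a single server, without idling or preemption. He pays holding costs at a rate that is bounded in absolute value by a polynomial in the queue lengths.

After a service at queue $k$, player 2 sees the queue lengths and chooses a routing vector $p$ from a nonempty compact set $\mathcal P_k$ of substochastic vectors. The job joins queue $l$ with probability $p_l$ and otherwise leaves. We assume that there is a positive vector $w$ with

$$w_k\ge\beta_k+\max_{p\in\mathcal P_k}p\cdot w\quad(k=1,\dots,K),\qquad\varrho:=\sum_k\lambda_kw_k<1. \tag{4.1}$$

If each $\mathcal P_k$ is a singleton, this is the ergodicity condition used in [4,12].

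There are two kinds of states. In a state $x\in\mathbb N_0^K\setminus\{0\}$, player 1 selects a nonempty queue $k$. When the service ends, the state becomes $(x',k)$, where $x'$ counts all jobs except the one just served. In $(x',k)$ player 2 selects $p$, and the transition takes no time. In state $0$ the system waits for an arrival. This is a game of perfect information, so assumption 1 holds.

As in [4,19], we use an exponential bounding vector. For $\varepsilon>0$ put $z_l=e^{\varepsilon w_l}$ and

$$\Lambda=\sum_l\lambda_l(z_l-1),\qquad\phi_k=\max_{p\in\mathcal P_k}\Big[1+\sum_lp_l(z_l-1)\Big],\qquad\kappa_k=z_k^{-1}\phi_k\,\mathbb E\,e^{\Lambda Y_k}.$$

By (4.1), $\kappa_k\le1-\varepsilon(1-\varrho)\beta_k+O(\varepsilon^2)$. Fix $\varepsilon>0$ and $t\in(0,\lambda)$ so small that $\theta=(\max_k\kappa_k)^{1/2}<1$ and $\mathbb E\,e^{(\Lambda+t)Y_k}<\infty$ for all $k$. Define

$$\mu_x=e^{\varepsilon w\cdot x}\ \ (x\ne0),\qquad\mu_{(x,k)}=\theta^{-1}\phi_k\,e^{\varepsilon w\cdot x},\qquad\mu_0=\theta^{-1}\max_lz_l .$$

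Let $\hat P(h)$ be $P(h)$ with column $0$ replaced by zeros. Given $Y_k$, the arrivals during a service multiply $e^{\varepsilon w\cdot x}$ by a factor with mean $e^{\Lambda Y_k}$. Checking each kind of state, we obtain

$$\hat P(h)\mu\le\theta\mu,\qquad h\in H. \tag{4.2}$$

Thus state $0$ is reached from every state, with a finite mean return time, and assumption 4(c) holds.

The matrix $\hat G=(I-\hat P)^{-1}$ lies in $M^\mu$, and every row of $\Pi$ is proportional to row $0$ of $\hat G$. Let $\xi$ be column $0$ of $P$, and let $\zeta$ be the unit row vector at $0$. Then $P=\hat P+\xi\zeta$ and $\hat G\xi=\mathbf 1$. Hence

$$\hat G(I-P)=I-\mathbf 1\zeta,\qquad(I-P)\hat G=I-\xi\zeta\hat G .$$

It follows that $D=(I-\Pi)\hat G(I-\Pi)$ satisfies (2.4). This is assumption 3.

By (4.2), $q(s)\mu\le\theta\mu+\mu_0\,q_{\cdot0}(s)$. Multiplying by $q(s)^n$, summing over $n<N$ and letting $N\to\infty$ gives

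$$(1-\theta)\,m(s)\mu\le\mu+\mu_0\,m_{\cdot0}(s).$$

Each visit to state $0$ lasts an exponential time with rate $\lambda$. So $m_{i0}(s)\le1+\lambda/s$, and assumption 2(a) follows.

By the choice of $t$, $\mathbb E_i[e^{tT_1}\mu_{S_1}]$ is at most a constant times $\mu_i$. Since $T_1^k/k!\le t^{-k}e^{tT_1}$, the bounds in assumption 2(b) hold. The absolute cost rate is at most a constant times $e^{\varepsilon w\cdot x}$, and the queue lengths do not decrease during a service. Therefore the expected integral of $e^{tu/2}$ times the absolute cost rate, over $0\le u\le T_1$, is also at most a constant times $\mu_i$. This gives the expansion and the bounds in assumption 2(c).

Finally, the action sets of player 1 are finite. Each row controlled by player 2 has a fixed finite set of possible successors and is affine in $p$. So the continuity requirements hold.

Theorem 3.3 therefore applies. Under (4.1), for arbitrary compact routing sets, there are a stationary deterministic service rule and a stationary deterministic routing rule that form a Blackwell optimal pair against all history-dependent strategies.
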